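# Capacity of Interval Data Classifiers: Tight Bounds for the Bernstein Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, the VC dimension of the cone constraint which Bhadra, Nath, Ben-Tal and Bhattacharyya derived for classifying interval-valued examples. Let $n$ be the number of features and let the risk level satisfy $e^{-n/4}\le\epsilon\le 1/2$. The VC dimension is $\Theta(n\log(2+\log(1/\epsilon)))$ when the means are at the centres of the intervals, and $\Theta(n\log n)$ when they are arbitrary. The ellipsoid and the hyper-rectangle which the constraint intersects each give only $\Theta(n)$. The lower bounds hold for every smaller uncertainty set which is still safe and does not depend on the units or the order of the features. Thus no such improvement lowers the order of the VC dimension, and the CVaR improvement raises it to $\Theta(n^2)$. We also give a distribution on which the cone program needs $\Omega(n/\log(1/\epsilon))$ examples to get test error below 40%, while the hard-margin hyper-rectangle classifier reaches zero error with $O(\log n)$.

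## 1 Introduction

An interval-valued example can be classified robustly by placing its whole bounding hyper-rectangle on the correct side of a hyperplane [2]. Bhadra et al. [1] ask only that each example be classified correctly with probability $1-\epsilon$. For independent features with known means, Bernstein bounds [3] show that it suffices to protect the intersection of the hyper-rectangle with an ellipsoid. This set is smaller, so the margin is larger, and [1] appeals to structural risk minimization to predict better generalization. It is natural to try to continue in this direction with still smaller sets.

However, changing the uncertainty set also changes the capacity of the constraint, that is, its VC dimension. The capacity is at most $n+1$ when all examples share one norm ball [4]. It can be infinite when each example has its own norm [5], and it is $O(n)$ for example-dependent ellipsoids [6]. Finiteness holds for sets with suitable logical definitions [7], and standard sign counting [8] gives $O(n\log n)$ for the sets of [1]. We know of no earlier superlinear lower bound for these sets.

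The main contribution is a tight bound for the constraint of [1], whose lower half applies to all of its safe symmetric improvements. A safe set must touch every face of the hyper-rectangle of small codimension, while a set which is not too conservative misses the faces of large codimension. The transition between the two lets each weight store a growing number of bits.

Several ideas are borrowed. The encoding is related to the lower bounds for $k$-fold unions in [9, 10]. Lemma 2 extends the fact that coarse types determine the cells of a tropical hyperplane arrangement [11]. Theorem 4 uses bit extraction, as in [12], and Theorem 5 is modelled on the separation of $\ell_1$ from $\ell_2$ regularization [13].

Section 2 proves the capacity bounds. Section 3 compares the formulation of [1] with a tighter one and with a more conservative one. Section 4 concludes.

## 2 Capacity of Robust Classifiers for Interval-Valued Uncertainty

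Section 2.1 proves the general lower bound and section 2.2 matches it for the formulation of [1]. Section 2.3 shows that the bound for that formulation persists under a margin condition.

### 2.1 Lower Bound for Safe Formulations

An example consists of a label $y=\pm1$, a centre $\mathbf m\in\mathbb R^n$, half-widths $\mathbf l\ge0$ and normalized means $\mu\in(-1,1)^n$. It stands for a random vector $\mathbf X=\mathbf m+\mathbf L\zeta$. Here $\mathbf L=\mathrm{diag}(\mathbf l)$, and the $\zeta_j\in[-1,1]$ are independent with means $\mu_j$ and otherwise unknown laws.

A *rule* $\mathcal U$ assigns to each $\mu$ a nonempty compact convex set $\mathcal U(\mu)\subseteq[-1,1]^n$ and imposes the constraint
$$y(\mathbf w^\top\mathbf x-b)\ge1\qquad\forall\ \mathbf x\in\mathbf m+\mathbf L\,\mathcal U(\mu).\tag{1}$$
Thus a rule is independent of the units and origins of the features, and is never more conservative than the hyper-rectangle. It is *symmetric* if it commutes with permutations of the features. It is *safe* if (1) implies $Prob(y(\mathbf w^\top\mathbf X-b)\le0)\le\epsilon$ for all admissible laws.

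Put $\kappa=\sqrt{2\log(1/\epsilon)}$. By [1, Theorem 1 and Lemma 2], the cone constraint of [1] with zero slack is (1) for the safe symmetric rule
$$\mathcal B(\mu)=\Big\{\mathbf u\in[-1,1]^n:\ \sum_j\frac{(u_j-\mu_j)^2}{\sigma(\mu_j)^2}\le\kappa^2\Big\}.$$
The function $\sigma$ satisfies [1, Lemma 1 and Appendix A]
$$\sqrt{1-\mu_j^2}\le\sigma(\mu_j)\le1,\qquad \mathbf E\,e^{t(\zeta_j-\mu_j)}\le e^{\sigma(\mu_j)^2t^2/2}\quad\forall\ t.\tag{2}$$
A *refinement* of $\mathcal B$ is a rule with $\mathcal U(\mu)\subseteq\mathcal B(\mu)$ for all $\mu$.

For $0\le\nu\le1$, the *capacity* $d_\nu(\mathcal U)$ is the largest size of a shattered set of examples with $\|\mu\|_\infty\le\nu$. A set is shattered if, for each subset, some $(\mathbf w,b)$ satisfies (1) on exactly that subset. Capacity determines how many examples are needed to estimate the frequency of violated constraints uniformly over hyperplanes [14]. Every rule has
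$$d_\nu(\mathcal U)\ge n,\tag{3}$$
since $\mathbf w\in\{\pm1\}^n$ and $b=0$ shatter the unit vectors taken with $y=1$ and $\mathbf l=0$. Throughout, let
$$\Lambda=\frac{\log(1/\epsilon)}{1-\nu}\qquad(\Lambda=\infty\text{ if }\nu=1).$$

**Theorem 1.** *Let $\mathcal U$ be a rule and $0\le\nu<1$. Let $k$ be the least integer such that no point of $\mathcal U(\nu\mathbf 1)$ has $k$ or more coordinates equal to 1, and assume $k<n$.*

*(a) If $\mathcal U$ is safe, then $k\ge\Lambda$.*

*(b) If $\mathcal U$ is symmetric, then $d_\nu(\mathcal U)\ge\frac n{16}\lfloor\log_2\min\{k,n-k\}\rfloor$.*

*(c) If $\mathcal U$ is safe and $n$ is sufficiently large in terms of $k$, then $d_\nu(\mathcal U)\ge\frac n{16}\lfloor\log_2\Lambda\rfloor$, even without symmetry.*

*Proof.* Write $U=\mathcal U(\nu\mathbf 1)$. Call a set $A$ of coordinates *reachable* if some point of $U$ equals 1 on $A$. For unreachable $A$, compactness gives
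$$\delta_A=\min_{\mathbf u\in U}\sum_{j\in A}(1-u_j)>0.$$
All examples in this proof have $y=-1$, $\mu=\nu\mathbf 1$ and $\mathbf m=-\mathbf l$. For them, (1) reads
$$\min_{\mathbf u\in U}\sum_jw_jl_j(1-u_j)\ge1-b.\tag{4}$$

Let $A$ be unreachable. Then (4) holds for $\mathbf l=\mathbf 1$, $\mathbf w=\mathbf 1_A/\delta_A$ and $b=0$. If the $\zeta_j$ take only the values $\pm1$, then $\mathbf w^\top\mathbf X=0$ with probability $((1+\nu)/2)^{|A|}$. Safety therefore forces
$$\log(1/\epsilon)\le|A|\log\frac2{1+\nu}\le|A|(1-\nu).\tag{5}$$
This proves (a). For the other parts we use the following lemma.

**Lemma 1.** *Let $t=2^r$ with $r\ge9$. Let $I_1,\dots,I_G$ be disjoint sets of $2t$ coordinates each. Suppose that for each $g$ there is a set $F_g$, disjoint from $I_g$, such that for all $A\subseteq I_g$ the set $A\cup F_g$ is reachable if and only if $|A|<t$. Then $d_\nu(\mathcal U)>Gtr/4$.*

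*Proof.* Put $b=-2n$ and $M=(2n+1)/\min_A\delta_A>1$. Suppose that every product $w_jl_j$ is either in $[0,1]$ or at least $M$, and let $S=\{j:w_jl_j\ge M\}$. The left side of (4) is at most $2n$ if $S$ is reachable, and at least $2n+1$ otherwise. So the constraint is violated exactly when $S$ is reachable.

Split each $I_g$ into pairs $(j^+,j^-)$, $j=0,\dots,t-1$. Given permutations $s_1,\dots,s_G$ of $\{0,\dots,t-1\}$, set $w_{j^\pm}=M^{\pm s_g(j)}$ in $I_g$. Set all remaining weights to 1.

There is one example for each triple $(g,\beta,i)$ with $0\le\beta<t$ and $1\le i\le r$. To define it, let $c_j=\beta$ if the $i$th binary digit of $j$ is 1, and $c_j=t$ otherwise. Its half-widths are
$$l_{j^\pm}=M^{\mp c_j}\ \text{ in }I_g,\qquad M^{t}\ \text{ on }F_g,\qquad M^{-t}\ \text{ elsewhere}.$$

All weights lie in $[M^{1-t},M^{t-1}]$, so $S\setminus I_g=F_g$. The two products in pair $j$ are $M^{\pm(s_g(j)-c_j)}$. This pair contributes one element to $S$ if $s_g(j)\ne c_j$, and none otherwise. Hence the constraint is violated exactly when $s_g(j)=c_j$ for some $j$. This happens exactly when the $i$th digit of $s_g^{-1}(\beta)$ is 1.

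The pattern of violations therefore determines the permutations. On these $N=Gtr$ examples we obtain
$$(t!)^G\ge(t/e)^{Gt}=2^Ne^{-N/r}>2^Ne^{-N/8}$$
patterns. If the capacity were at most $N/4$, Sauer's lemma and Hoeffding's inequality would allow at most $\sum_{i\le N/4}\binom Ni\le2^Ne^{-N/8}$ patterns. This proves Lemma 1. □

In (b) and (c), let $r$ be the integer part appearing in the claim and put $t=2^r$. By (3) we may assume $r\ge9$. It then suffices to meet the hypothesis of Lemma 1 with $Gt\ge n/4$.

In (b), a set is reachable exactly when its size is below $k$. Take $G=\lfloor n/(2t)\rfloor$ disjoint sets $I_g$, and let $F_g$ be any $k-t$ coordinates outside $I_g$. This is possible because $t\le\min\{k,n-k\}$.

In (c), Ramsey's theorem gives $R=R(k)$ such that any $R$ coordinates contain $2k$ coordinates on whose subsets reachability depends only on size. Let $k'$ be the least unreachable size among these subsets. By (5), $t\le k'\le k$. Choose disjoint $I_g$ and $F_g$ among the $2k$ coordinates, of sizes $2t$ and $k'-t$. Remove $I_g$ and repeat until fewer than $R$ coordinates remain. If $n\ge2R$, this gives $2Gt\ge n/2$. □

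### 2.2 Matching Upper Bound from the Geometry of the Formulation

Only a limited number of facets of the hyper-rectangle can meet inside the ellipsoid. The next theorem uses this fact to show that $\mathcal B$ attains the lower bound.

**Theorem 2.** *Let $e^{-n/4}\le\epsilon\le1/2$, $0\le\nu\le1$ and $Q=2+\min\{n,\Lambda\}$. There are absolute constants $c_1,c_2>0$ such that*
$$d_\nu(\mathcal B)\le c_2\,n\log Q,\qquad d_\nu(\mathcal U)\ge c_1\,n\log Q$$
*for every safe symmetric refinement $\mathcal U$ of $\mathcal B$, including $\mathcal B$ itself.*

*Proof.* For the lower bound we may assume $n\ge4$, by (3). Since $\kappa^2\le n/2$, there is a largest $\nu'\in[0,\nu]$ with $\kappa^2/(1-\nu')^2\le n/2$. Either $\nu'=\nu$ or equality holds here, so
$$\Lambda':=\frac{\log(1/\epsilon)}{1-\nu'}\ge\min\{\Lambda,\sqrt n/3\}.\tag{6}$$
Since $\sigma\le1$, a point of $\mathcal B(\nu'\mathbf 1)$ has at most $n/2$ coordinates equal to 1. Theorem 1 therefore applies at $\nu'$ with $\Lambda'\le k\le n/2+1$. Part (b), together with (3) and (6), gives the lower bound.

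For the upper bound we use Warren's theorem in the form given in [8]. It states that $s\ge n+1$ polynomials of degree at most two in $(\mathbf w,b)$ realize at most
$$\big(16es/(n+1)\big)^{n+1}\tag{7}$$
sign vectors in $\{-,0,+\}^s$. We also need the following lemma.

**Lemma 2.** *For $i=1,\dots,N$, fix a set $J_i\subseteq\{1,\dots,n\}$, reals $e_{ij}$ and a size $k_i\le\min\{K,|J_i|\}$. For $\mathbf a\in\mathbb R^n$, let $T_i$ consist of the $k_i$ indices $j\in J_i$ with the largest $a_j+e_{ij}$, with ties going to the smaller index. Then $(T_1,\dots,T_N)$ takes at most $\binom{KN+n}n$ values.*

*Proof.* Replacing $a_j$ by $a_j-j\eta$, for small $\eta>0$, removes ties without changing the sets. Suppose $\mathbf a$ and $\mathbf a'$ give different tuples $T$ and $T'$ in which every index occurs equally often. Then
$$\sum_i\sum_{j\in T_i}(a_j+e_{ij})>\sum_i\sum_{j\in T_i'}(a_j+e_{ij}),$$
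and the terms $a_j$ cancel. The same argument with $\mathbf a'$ gives the opposite inequality, a contradiction. So the tuple is determined by $n$ occurrence counts whose sum is at most $KN$. This proves Lemma 2. □

Fix $N=\rho(n+1)$ examples with $\rho\ge1$, and fix one of the $3^n$ sign vectors of $\mathbf w$. For one example, let $J=\{j:l_jw_j\ne0\}$. For $j\in J$ put
$$t_j=\sigma(\mu_j)l_j|w_j|,\qquad c_j=\frac{1+\mathrm{sign}(yw_j)\mu_j}{\sigma(\mu_j)}\ge1-\nu,\qquad\tau_j=\frac{t_j}{c_j}.$$
Here $J$ and the $c_j>0$ are fixed, while $t_j$ and $\tau_j$ are linear in $\mathbf w$. Constraint (1) becomes
$$y\big(\mathbf w^\top(\mathbf m+\mathbf L\mu)-b\big)-1\ \ge\ H:=\max\Big\{\sum_{j\in J}t_jp_j:\ \|\mathbf p\|_2\le\kappa,\ 0\le p_j\le c_j\Big\}.$$

If $\sum_Jc_j^2\le\kappa^2$, then $H$ is linear and only the last stage below is needed. Otherwise the maximizer is $p_j=\min\{c_j,t_j/\lambda\}$, where $\lambda>0$ is the unique solution of
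$$\Psi(\lambda):=\sum_{j\in J}\min\{c_j,t_j/\lambda\}^2=\kappa^2.$$
Let $A=\{j:\tau_j>\lambda\}=\{j:\Psi(\tau_j)<\kappa^2\}$. Then $|A|\le K:=\min\{n,\lceil\kappa^2/(1-\nu)^2\rceil\}$ and
$$H=\sum_{j\in A}t_jc_j+\Big(\kappa^2-\sum_{j\in A}c_j^2\Big)^{1/2}\Big(\sum_{j\in J\setminus A}t_j^2\Big)^{1/2}.\tag{8}$$

We partition the hyperplanes in four stages, treating all examples together at each stage.

1. Fix the set $T$ of the $\min\{K,|J|\}$ indices with the largest $\tau_j$. It contains $A$. Lemma 2, with $a_j=\log|w_j|$, bounds the number of outcomes by $(2eK\rho)^{n+1}$.
2. Fix the signs of $\tau_j-\tau_{j'}$ for $j,j'\in T$.
3. For $j\in T$, the expression $\tau_j^2(\Psi(\tau_j)-\kappa^2)=\sum_{j'\in J}c_{j'}^2\min\{\tau_j,\tau_{j'}\}^2-\kappa^2\tau_j^2$ is now a fixed quadratic polynomial. Fix its sign. This determines $A$.
4. By (8), the constraint now compares an affine function with the square root of a quadratic. The signs of two polynomials of degree at most two decide it.

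Each of stages 2–4 uses at most $2K^2N$ polynomials. If the examples are shattered, (7) gives $2^\rho\le3(32eK^2\rho)^4$, and so $\rho=O(\log 2K)$. Finally, $\epsilon\le1/2$ implies $\kappa^2/(1-\nu)^2\le3\Lambda^2$, so $\log2K=O(\log Q)$. □

For the hyper-rectangle alone, or the ellipsoid alone, only stage 4 is needed and the capacity is $\Theta(n)$. The extra factor comes from intersecting them.

Theorem 1(b) is tight in order throughout its range. For centred examples, take the budget set $\{\|\mathbf u\|_\infty\le1,\ \|\mathbf u\|_1\le k-1\}$ of [16]. Its constraint is linear once the signs of $\mathbf w$ and the indices of the $k-1$ largest products $l_j|w_j|$ are fixed. Lemma 2 counts these index sets, or their complements after negating the scores. The capacity is therefore $\Theta(n\log(2+\min\{k,n-k\}))$.

### 2.3 Classification with a Margin

The weights in Lemma 1 range over many scales. For $\mathcal B$ this can be avoided. Shattering $n$ ordinary points of the unit ball with functional margin 1 already requires $\|\mathbf w\|_2=\Omega(\sqrt n)$, and the next theorem needs only a power of $Q$ more.

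**Theorem 3.** *Under the assumptions of Theorem 2, there are $\Omega(n\log Q)$ examples with $\|\mu\|_\infty\le\nu$, whose hyper-rectangles lie within distance $Q^{O(1)}$ of the origin, which are shattered under $\mathcal B$ by hyperplanes with $\|\mathbf w\|_2\le Q^{O(1)}\sqrt n$. Whenever one of these hyperplanes violates (1), it misclassifies a point of the uncertainty set.*

*Proof.* Take $\nu'$ as in (6), and put $K'=\kappa^2\sigma(\nu')^2/(1-\nu')^2$ and $q=\lfloor K'\rfloor$. By (2),
$$2\Lambda'\le K'\le\min\{n/2,\,3\Lambda^2\}.$$
If $q<2$ or $n<12$, then $Q$ is bounded and the examples in (3) suffice.

Otherwise, for nonnegative $\mathbf t\in\mathbb R^{q+2}$ let
$$H(\mathbf t)=\max\{\mathbf t^\top\mathbf p:\ \|\mathbf p\|_2^2\le K',\ 0\le p_j\le1\}.$$
For $1\le j,s\le q$ put $a_j=1+j/(2q^2)$ and $P_{sj}=\min\{1,a_j/a_s\}$. Then $q-1\le\sum_jP_{sj}^2\le q$. Hence there is $u_s\in[0,a_s]$ with $\sum_jP_{sj}^2+2u_s^2/a_s^2=K'$. Let $\mathbf t^s=(a_1,\dots,a_q,u_s,u_s)$.

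For every $\mathbf t$ we have
$$H(\mathbf t)\le\frac{a_sK'}2+\sum_j\max_{0\le p\le1}\Big(t_jp-\frac{a_sp^2}2\Big).$$
Equality holds at $\mathbf t^s$, with maximizer $(P_{s1},\dots,P_{sq},u_s/a_s,u_s/a_s)$. The gradient of the right side equals this maximizer at $\mathbf t^s$ and is 1-Lipschitz. So for a perturbation $\mathbf e$ of the first $q$ coordinates with $\|\mathbf e\|_2\le1$,
$$(P\mathbf e)_s\le H(\mathbf t^s+\mathbf e)-H(\mathbf t^s)\le(P\mathbf e)_s+\tfrac12\|\mathbf e\|_2^2.\tag{9}$$

The matrix $(\min\{a_s,a_j\})$ equals $W\,\mathrm{diag}(a_1,a_2-a_1,\dots,a_q-a_{q-1})\,W^\top$, where $W$ is the lower triangular matrix of ones. Since $\|W^{-1}\|\le2$, we get $\|P^{-1}\|\le10q^2$. Let $\eta=1/(100q^5)$. For $\chi\in\{\pm1\}^q$, the vector $\mathbf e=\eta P^{-1}\chi$ has $\|\mathbf e\|_2^2\le\eta$. The difference in (9) is then at least $\eta$ if $\chi_s=1$, and at most $-\eta/2$ if $\chi_s=-1$.

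Give $q$ shared coordinates weight 1. Form $\lfloor(n-q)/3\rfloor$ triples from the others, and give any leftover coordinates weight 0. For an arbitrary choice of $s_g\in\{1,\dots,q\}$, give triple $g$ the weights $(u_{s_g},u_{s_g},H(\mathbf t^{s_g}))$. Multiply all weights by $2/\eta$ and set $b=0$.

For each $g$ and each $i\le\lfloor\log_2q\rfloor$, let $\chi_s=1$ exactly when the $i$th binary digit of $s-1$ is 1, and take the corresponding $\mathbf e$. Define an example with $y=-1$ and $\mu=\nu'\mathbf 1$ as follows.

- Its half-widths are $(a_j+e_j)/(1-\nu')$ on the shared coordinates, $1/(1-\nu')$ on the first two coordinates of triple $g$, and 0 elsewhere.
- Its mean $\mathbf m+\mathbf L\mu$ is $-1$ on the third coordinate of triple $g$ and 0 elsewhere.

The maximum of $\mathbf w^\top\mathbf x$ over its uncertainty set is $2/\eta$ times the difference in (9) at $s=s_g$. This is at least 2 or at most $-1$, according to the $i$th digit of $s_g-1$. Thus $\lfloor(n-q)/3\rfloor\lfloor\log_2q\rfloor=\Omega(n\log Q)$ examples are shattered. The size bounds follow because each weight is $O(q^6)$ and $1/(1-\nu')\le K'$. □

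## 3 Comparison with Other Formulations

Section 3.1 computes the capacity of a standard refinement of $\mathcal B$. Section 3.2 compares the test errors of the trained classifiers.

### 3.1 Comparison of Capacity

Let $\zeta^\circ$ have independent $\pm1$ coordinates with means $\mu$. The conditional value-at-risk (CVaR) rule is
$$\mathcal V(\mu)=\{\mathbf E[\varphi\,\zeta^\circ]:\ 0\le\varphi\le1/\epsilon,\ \mathbf E\varphi=1\}.$$
It is symmetric. It is safe because CVaR bounds the corresponding quantile and $\zeta^\circ$ maximizes convex expectations among admissible laws [3].

It also refines $\mathcal B$. For $\mathbf u\in\mathcal V(\mu)$, Jensen's inequality and (2) give
$$\mathbf v^\top(\mathbf u-\mu)\le\log(1/\epsilon)+\tfrac12\sum_j\sigma(\mu_j)^2v_j^2\qquad\forall\ \mathbf v.$$
Taking $v_j=(u_j-\mu_j)/\sigma(\mu_j)^2$ shows that $\mathbf u\in\mathcal B(\mu)$.

**Theorem 4.** *For $e^{-n/4}\le\epsilon\le1/2$ and $0\le\nu\le1$, we have $d_\nu(\mathcal V)=\Theta(n^2)$.*

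*Proof.* For one example, the optimal $\varphi$ in (1) is determined by the order of the $2^n$ values of $\mathbf w^\top\mathbf L\zeta^\circ$. At most $4^n$ linear signs fix this order, after which (1) is linear. By (7), shattering $\rho(n+1)$ examples with $\rho\ge1$ requires $2^\rho\le4^n(16e\rho)^2$. Hence $\rho=O(n)$.

For the lower bound let $\mu=0$, $h=2^{-r}$ and $\Gamma_r=\{-\epsilon,\epsilon\}+h\mathbb Z$. Define
$$f_r(u)=\max_\varphi\mathbf E\Big[\varphi\Big(2u\zeta_0^\circ+\sum_{j=1}^r2^{-j}\zeta_j^\circ\Big)\Big].$$
Appendix A shows that, for a constant $\gamma_r$,
$$\epsilon f_r(u)=\gamma_r+u^2-\mathrm{dist}(u,\Gamma_r)^2\qquad(0\le u\le\epsilon).\tag{10}$$

Use $\lfloor n/2\rfloor$ shared coordinates of weight 1 and $\lfloor n/4\rfloor$ pairs with weights $(u_g,u_g^2/\epsilon)$, where $0\le u_g\le\epsilon$. Set $b=1$. For $r\le\lfloor n/2\rfloor$, example $(g,r)$ has $y=-1$ and the following nonzero entries.

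- Its half-widths are $2^{-j}$ on shared coordinate $j\le r$, and 2 on the first coordinate of pair $g$.
- Its centre is $(h^2/64-\gamma_r)/\epsilon$ on the first shared coordinate, and $-1$ on the second coordinate of pair $g$.

By (10), this example satisfies (1) exactly when $\mathrm{dist}(u_g,\Gamma_r)\ge h/8$.

The set $\Gamma_r$ has period $h$ and at most two points per period. So every interval of length $2h$ contains an interval of length $h/8$ on which the condition holds, and another on which it fails. Let $r_0=\lceil\log_2(2/\epsilon)\rceil$ and use $r=r_0,r_0+4,r_0+8,\dots$ up to $\lfloor n/2\rfloor$. Nested intervals in $[0,\epsilon]$ give a value $u_g$ for any prescribed outcomes. There are at least $n/30-1$ such $r$, and the $u_g$ can be chosen independently. Together with (3), this gives $\Omega(n^2)$. □

**Table 1.** Order of the capacity for $e^{-n/4}\le\epsilon\le1/2$.

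| Uncertainty set | Centred means | Arbitrary means |
|---|---|---|
| Hyper-rectangle alone, or ellipsoid alone | $n$ | $n$ |
| Their intersection $\mathcal B$ | $n\log(2+\log\frac1\epsilon)$ | $n\log n$ |
| Minimum over safe symmetric refinements of $\mathcal B$ | $n\log(2+\log\frac1\epsilon)$ | $n\log n$ |
| CVaR | $n^2$ | $n^2$ |

### 3.2 Comparison of Generalization Error

Capacity concerns all hyperplanes at once. The optimum of a feasible convex program has a separate violation bound, linear in $n$, whatever the rule [15]. The error of the trained classifier therefore needs its own argument. Consider
$$\min_{\mathbf w,b,\ \xi\ge0}\ \tfrac12\|\mathbf w\|_2^2+C\sum_{i=1}^N\xi_i\quad\text{s.t.}\quad y_i(\mathbf w^\top\mathbf x-b)\ge1-\xi_i\quad\forall\ \mathbf x\in\mathbf m_i+\mathbf L_i\,\mathcal U(\mu_i),\tag{11}$$
where $C=\infty$ means a hard margin. In [1], this is called IC-MBH for $\mathcal U=\mathcal B$ and IC-BH for the full hyper-rectangle. A test example is labelled by the side on which its mean falls.

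Draw examples independently as follows. The label $y$ is uniform, and $\mathbf m=(y,\mathbf g)$ with $\mathbf g$ an independent standard Gaussian vector in $\mathbb R^{n-1}$. Let $\mathbf l=\frac12\mathbf 1$ and $\mu=0$.

**Theorem 5.** *Let $0<\epsilon\le1/2$.*

*(a) Suppose $N\le(n-1)/(\kappa+12)^2$. With probability at least $1-e^{-(n-1)/32}$, every solution of (11), for every refinement of $\mathcal B$ and every $C\in(0,\infty]$, has test error at least $0.4$.*

*(b) Suppose $N\ge24\log(2n)$. With probability at least $1-1/n$, hard-margin IC-BH has test error zero.*

*(c) Suppose in addition that $N\ge12n/(\kappa^2-1)$. With probability at least $1-1/n-e^{-(n-1)/8}$, hard-margin IC-MBH has test error zero.*

*Proof.* (a) The point $\mathbf w=(4,0,\dots,0)$, $b=0$ is strictly feasible. The optimality conditions therefore give
$$\mathbf w=\sum_i\alpha_iy_i\big(\mathbf m_i+\tfrac12\mathbf u_i\big),\qquad\alpha_i\ge0,\quad\mathbf u_i\in\mathcal B(0).$$
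Write $\mathbf w=(w_1,\mathbf w')$ and $a=\sum_i\alpha_i$. If $a=0$, the classifier is constant and the claim holds.

The least singular value of a $p\times N$ standard Gaussian matrix is at least $\sqrt p-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ [17]. Apply this to the columns $y_i\mathbf g_i$ with $t=\sqrt{n-1}/4$. Since $\|\mathbf u_i\|_2\le\kappa$ and $\|\mathbf u_i\|_\infty\le1$, we get
$$\|\mathbf w'\|_2\ge\frac a2\sqrt{\frac{n-1}N}-\frac{\kappa a}2\ge6a,\qquad|w_1|\le\frac{3a}2.$$
With $\Phi$ the standard normal distribution function, the test error is
$$\tfrac12\Phi\Big(\frac{b-w_1}{\|\mathbf w'\|_2}\Big)+\tfrac12\Phi\Big(\frac{-b-w_1}{\|\mathbf w'\|_2}\Big)\ge\frac12-\frac1{4\sqrt{2\pi}}>0.4.$$

(b), (c) Each label occurs at least $N/4$ times, except with probability $2e^{-N/8}$. Condition on such labels. Let $\mathbf v$ be the average of $\mathbf g_i$ over the positive class minus its average over the negative class. Its coordinates are independent centred Gaussians of variance at most $6/N$.

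Suppose $\pm(1,\mathbf v)\in\mathcal U(0)$. Apply the constraints at the points $\mathbf m_i-\frac{y_i}2(1,\mathbf v)$, average within each class, and add. This gives $w_1\ge2$. Hence the optimum is the feasible vector $\mathbf w=(2,0,\dots,0)$, and the same constraints force $b=0$. This hyperplane classifies every hyper-rectangle correctly.

For IC-BH the supposition is $\|\mathbf v\|_\infty\le1$, which fails with probability at most $2ne^{-N/12}$. The two failure probabilities sum to at most $1/n$. For IC-MBH we also need $\|\mathbf v\|_2^2\le\kappa^2-1$. This fails with probability at most $Prob(\chi^2_{n-1}>2(n-1))\le e^{-(n-1)/8}$. □

When $\log(1/\epsilon)\le n/\log n$, hard-margin IC-MBH thus needs $\Theta(n/\log(1/\epsilon))$ examples on this distribution. For fixed $\epsilon$ this is exponentially more than IC-BH needs, although its margin is never smaller.

## 4 Conclusions

For $e^{-n/4}\le\epsilon\le1/2$, the Bernstein formulation of [1] has the least capacity, up to a constant, among all its safe symmetric refinements. That capacity exceeds the capacity of the hyper-rectangle formulation by a factor of order $\log(2+\min\{n,\Lambda\})$. A further reduction of conservatism can be expensive, since the CVaR refinement has quadratic capacity. No refinement avoids the lower bound of Theorem 5.

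These are worst-case statements and do not conflict with the experiments in [1]. It remains open whether symmetry can be dropped from Theorem 2 in every dimension. Theorem 1(c) drops it for fixed $\epsilon$ and $\nu<1$ when $n$ is large.

## A Computation of $f_r(u)$

*Claim.* Equation (10) holds for $\epsilon\le1/2$.

*Proof.* The sum $S=\sum_{j\le r}2^{-j}\zeta_j^\circ$ is uniform on the odd multiples of $h$ in $(-1,1)$. Let
$$\psi(a)=\max\{\mathbf E[\theta S]:\ 0\le\theta\le1,\ \mathbf E\theta=a\}.$$
Summing the top atoms shows that $\psi$ is the piecewise linear interpolant of $a(1-a)$ at the multiples of $h$. Hence $\psi(a)=a(1-a)-\omega(a)$, where $\omega$ has period $h$ and vanishes on $h\mathbb Z$.

The conditional means of $\epsilon\varphi$ given $\zeta_0^\circ=\pm1$ are $\epsilon\pm x$, and any $|x|\le\epsilon$ is possible. Therefore
$$\epsilon f_r(u)=\max_{|x|\le\epsilon}\Big[\tfrac12\psi(\epsilon+x)+\tfrac12\psi(\epsilon-x)+2ux\Big].$$
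The bracket is piecewise linear in $x$, with breakpoints and endpoints in $\Gamma_r$. So the maximum is attained on $\Gamma_r$. There $\omega(\epsilon+x)+\omega(\epsilon-x)=\omega(2\epsilon)$, and the bracket equals
$$\gamma_r+u^2-(x-u)^2,\qquad\gamma_r=\epsilon(1-\epsilon)-\tfrac12\omega(2\epsilon).$$
Since $\pm\epsilon\in\Gamma_r$, a point of $\Gamma_r$ nearest to $u$ lies in $[-\epsilon,\epsilon]$. This gives (10). □
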